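# Beyond Parameter Counting: The Minimax Regret of Predicting a Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an additive constant, the minimax regret of predicting an unknown marginally stable linear system driven by Gaussian noise. A system in dimension $d$ has $d^2$ parameters, so classical theory suggests a log-loss regret of $\frac{d^2}{2}\log T$. For $d\ge3$ the true value is
$$\frac{d^3-d}{2}\log T+O(1),$$
even among strictly stable systems in an arbitrarily small neighborhood of the identity. For vector autoregressions of order $p$ with $d\ge2$ channels, the coefficient of $\log T$ is $(d-1)pd(pd+1)/2$. The same formula governs expected regret and individual-sequence regret, and twice the formula governs squared loss. Cubic growth sets in at horizons polynomial in $d$. The proof identifies the regret with the logarithm of a volume defined by the controllability Gramian, and evaluates that volume in eigenvalue coordinates.

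## 1 Introduction

Sequential prediction of an unknown linear system is a basic task in online learning, control and data compression. Its difficulty is measured by the minimax regret, the least excess loss that a forecaster can guarantee relative to one who knows the system. For a regular model with $k$ parameters, the log-loss regret is $\frac k2\log T+O(1)$. To our knowledge, the corresponding value for linear systems has not been determined, even when the state is fully observed.

Consider $x_t=Ax_{t-1}+\eta_t$ in $\mathbb R^d$, where $A$ has bounded norm and spectral radius at most one. On a fixed compact set of strictly stable matrices with nonempty interior, the regular theory gives $\frac{d^2}2\log T$. Its constant term is the logarithm of a Fisher information integral, which diverges as the set grows to fill the stability region. Regret bounds that do cover the whole region deteriorate with the size of the Jordan blocks of $A$. It has been unclear how much of this deterioration is necessary.

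We resolve this question for autoregressive systems of every order and dimension. Near the stability boundary, noise excites the state so strongly that very close systems can be told apart, and a forecaster must pay for all of them. The worst systems resemble one long chain of integrators. They occupy a vanishing fraction of the parameter space, but with two or more channels they determine the leading term of the regret.

### 1.1 Related Work

Shtarkov (1987) characterized the minimax individual-sequence regret. Rissanen (1984, 1996) and Clarke and Barron (1994) developed the $\frac k2\log T$ law, and Takeuchi and Barron (2024) treat general stochastic processes with a finite Jeffreys integral. Already for scalar autoregressions, Schmidt and Makalic (2011) find that this integral diverges, and they restrict the parameter space.

It is known that trending regressors cost more than stationary ones. Wei (1987) related the cumulative prediction error of least squares to the log-determinant of the Gram matrix. The closest lower bound is that of Ploberger and Phillips (2003), who replace the parameter count in Rissanen's theorem by a log-determinant. Their result concerns almost every parameter of a given family, and almost every stable system has the ordinary rate. Applying their accounting to unipotent triangular matrices points to $\frac{d^3-d}6\log T$, which is cubic but a third of the correct value. Neither work gives a matching minimax upper bound.

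In online learning, Ghai et al. (2020), Tsiamis and Pappas (2020) and Rashidinejad et al. (2020) prove polylogarithmic regret for marginally stable systems, including partially observed ones. Pai and Zheng (2026) treat nonstochastic disturbances. Marsden and Hazan (2026) obtain dimension-free bounds for bounded sequences, an assumption that our hard instances violate. Tsiamis and Pappas ask whether their exponential dependence on Jordan block size is avoidable, and whether integrator chains are inherently harder to learn. For the coefficient of $\log T$ in autoregressive systems with at least two channels, we show that such chains are harder by a factor linear in the state dimension, and by no more.

Our lower bound on the Gram matrix is a determinant version of the block martingale small-ball argument of Simchowitz et al. (2018). It uses their observation that the state $k$ steps ahead has conditional covariance equal to the $k$-step Gramian, whatever the past. Negative moments of Gram matrices of fixed stationary processes were studied by Findley and Wei (2002). We need such bounds uniformly up to the stability boundary.

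## 2 Results

We observe $y_1,\dots,y_T\in\mathbb R^d$, where
$$y_t=A_1y_{t-1}+\dots+A_py_{t-p}+\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}\sim\mathcal N(0,I_d),\qquad y_t=0\text{ for }t\le0.$$
Put $n=pd$, $\theta=[A_1,\dots,A_p]\in\mathbb R^{d\times n}$ and $x_t=(y_t,\dots,y_{t-p+1})\in\mathbb R^n$. Then
$$y_t=\theta x_{t-1}+\eta_t,\qquad x_t=F_\theta x_{t-1}+B\eta_t,\qquad F_\theta=F_0+B\theta, \tag{1}$$
where $B=[I_d,0,\dots,0]^\top$ and $F_0$ is the block down-shift. We call $\theta$ *marginally stable* if the spectral radius satisfies $\rho(F_\theta)\le1$.

Let $p_\theta$ be the density of $y=(y_1,\dots,y_T)$. For a parameter set $\Theta$, define
$$\mathrm{Red}_T=\inf_q\sup_{\theta\in\Theta}\mathrm{KL}(p_\theta\|q),\qquad \mathrm{Reg}_T=\inf_q\sup_{y}\sup_{\theta\in\Theta}\log\frac{p_\theta(y)}{q(y)},$$
$$\mathrm{Sq}_T=\inf_{\hat y}\sup_{\theta\in\Theta}\mathbb E_\theta\sum_{t=1}^T\big(\|y_t-\hat y_t\|^2-\|y_t-\theta x_{t-1}\|^2\big).$$
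Here $q$ ranges over densities, equivalently over sequential probability forecasts, and $\hat y_t$ depends on $y_1,\dots,y_{t-1}$.

**Notation.** The covariance of $x_t$ is $\Gamma_t=\sum_{s<t}F_\theta^sBB^\top(F_\theta^s)^\top$. We also use the scaled, discounted Gramian
$$H_T(\theta)=T\sum_{s\ge0}e^{-2s/T}F_\theta^sBB^\top(F_\theta^s)^\top .$$
For matrices, $\|\cdot\|$ is the operator norm. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ and $\lesssim$ may depend on $d$, $p$ and $\Theta$, but not on $T$ or $\theta$.

### 2.1 Marginally Stable Systems

**Theorem 2.1.** *Let $R>\binom p{\lfloor p/2\rfloor}$ and $\Theta=\{\theta:\rho(F_\theta)\le1,\ \max_k\|A_k\|\le R\}$. As $T\to\infty$, each of $\mathrm{Red}_T$, $\mathrm{Reg}_T$ and $\frac12\mathrm{Sq}_T$ equals $\psi(T)+O(1)$, where*
$$\psi(T)=\begin{cases}\dfrac{(d-1)\,n(n+1)}2\log T& d\ge2,\ n\ge3,\\[2mm] 3\log T+\log\log T& d=n=2,\\[1mm] \dfrac p2\log T+\Big\lfloor\dfrac p2\Big\rfloor\log\log T& d=1.\end{cases}$$

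All our lower bounds use only strictly stable systems. Three cases illustrate the theorem.

1. **First-order systems.** For $p=1$, $d\ge3$ and any $R>1$, the minimax squared-loss regret is $(d^3-d)\log T+O(1)$. Parameter counting predicts $d^2\log T$.
2. **One channel versus two.** For $d=1$, the coefficient of $\log T$ is $p/2$. For $d=2$ it is $p(2p+1)$, although there are only $4p$ parameters.
3. **Partially observed systems.** Equation (1) is a state-space model in innovation form, with $n$ hidden states and a Kalman filter that forgets after $p$ steps. For $d\ge2$, any class containing these models has squared-loss regret at least $(d-1)n(n+1)\log T-O(1)$ against the Kalman filter.

**Remark 1 (Ridge regression).** The Bayes mixture $q_{\rm ridge}$ with a standard Gaussian prior predicts by online ridge regression. Appendix B shows that, uniformly on bounded sets of marginally stable parameters,
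$$\mathrm{KL}(p_\theta\|q_{\rm ridge})=\tfrac d2\log\det H_T(\theta)+O(1). \tag{2}$$
Its worst case in Theorem 2.1 is $\frac{dn(n+1)}2\log T+O(1)$. For $d\ge2$, this forecaster is therefore asymptotically suboptimal by exactly the factor $d/(d-1)$.

**Remark 2 (The norm bound).** If $p=1$ and $R\le1$, then $H_T\preceq2T^2I$, so (2) gives $\mathrm{Red}_T\le d^2\log T+O(1)$. Thus the condition $R>1$ is sharp when $d\ge3$.

We can also compute the regret near any given system. It depends only on the algebraic multiplicities of the eigenvalues on the unit circle.

**Theorem 2.2.** *Let $d\ge3$ and let $\theta_0$ be marginally stable. Let $m_+,m_-$ be the multiplicities of the eigenvalues $1,-1$ of $F_{\theta_0}$. Let $m_1,\dots,m_\ell$ be the multiplicities of its unit-modulus eigenvalues in the open upper half-plane. For sufficiently small $r>0$, take $\Theta=\{\theta:\rho(F_\theta)\le1,\ \|\theta-\theta_0\|\le r\}$. Then each of $\mathrm{Red}_T$, $\mathrm{Reg}_T$ and $\frac12\mathrm{Sq}_T$ equals $\kappa\log T+O(1)$, where*
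$$\kappa=\frac{nd}2+\sum_{\pm}\frac{(d-1)m_\pm^2-m_\pm}2+\sum_{j=1}^\ell\big((d-1)m_j^2-m_j+1\big).$$

For $p=1$ and $\theta_0=I$, this gives $\kappa=(d^3-d)/2$.

### 2.2 Lower Bounds at Polynomial Horizons

The additive constants above depend on the dimension. The next result shows that the cubic term dominates once $T$ is polynomial in $d$.

**Theorem 2.3.** *Let $p=1$, $d\ge2$ and $\Theta=\{A:\rho(A)\le1,\ \|A\|\le2\}$. There is a universal constant $C$ such that, for all $T\ge800d^4$,*
$$\frac{d^3-d}2\log T-Cd^3\log d-Cd^2\log\log T\ \le\ \mathrm{Red}_T\ \le\ d^3\log(4T)+2d .$$
*The lower bound also holds for $\mathrm{Reg}_T$ and $\frac12\mathrm{Sq}_T$.*

The proof is in Appendix B.

### 2.3 General Parameter Sets

Theorems 2.1 and 2.2 follow from a volume formula. Write $J_T(\Theta)=\int_\Theta\det H_T(\theta)^{d/2}\,d\theta$.

**Theorem 2.4.** *Let $\Theta$ be a nonempty compact set of marginally stable parameters. There is a constant $C$ such that, for $T\ge C$,*
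$$\log J_T(\Theta)-C\le\mathrm{Red}_T\le\mathrm{Reg}_T\le\log J_T(\Theta_T^+)+C,$$
$$2\,\mathrm{Red}_T\le\mathrm{Sq}_T\le2\,\mathrm{Red}_T+C,$$
*where $\Theta_T^+=\{\theta:\operatorname{dist}(\theta,\Theta)\le C/\sqrt T,\ \rho(F_\theta)\le e^{1/(2T)}\}$.*

### 2.4 Analysis Techniques

An informal count explains the exponent. Near a single Jordan block at $1$, suitable coordinates of the state grow like $t^{1/2},\dots,t^{n-1/2}$. Each row of $\theta$ can then be learned to precisions $T^{-1},\dots,T^{-n}$. A cell of indistinguishable systems therefore has volume $T^{-dn(n+1)/2}$. The systems whose eigenvalues all lie within $O(1/T)$ of $1$ have volume $T^{-n(n+1)/2}$. The ratio is $T^{(d-1)n(n+1)/2}$.

The proof must overcome two difficulties. First, no other region may contribute more, including regions where eigenvectors degenerate. We show this by bounding the determinant of the Gramian through eigenvalues alone. Second, the Gram matrix
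$$V=\sum_{t=0}^{T-1}x_tx_t^\top$$
does not concentrate near unit roots, so the usual Laplace approximation is unavailable. We use the following one-sided bound instead.

**Proposition 2.5.** *For every $\theta$ and all integers $k\ge p$ and $L\ge1$ with $2nLk\le T$,*
$$\mathbb E_\theta\left[\left(\frac{\det V}{\det(k\Gamma_k)}\right)^{-L/4}\right]\le2^{nL}.$$

This proposition, Lemmas 3.1–3.3 and Lemma 4.1 are proved in Appendix A.

## 3 Theorems 2.1 and 2.2 as corollaries of Theorem 2.4

For a list $\mu=(\mu_1,\dots,\mu_m)$ closed under conjugation, set
$$\mathrm{Van}(\mu)=\prod_{i<j}|\mu_i-\mu_j|,\qquad D(\mu)=\prod_{i,j}|1-\mu_i\bar\mu_j|^{-1}.$$
The symbol $\int\cdot\,d\mu$ denotes a sum, over $k+2l=m$, of Lebesgue integrals over $k$ real points and $l$ points in the upper half-plane. The conjugates of the latter complete the list. Let $\lambda(F)$ be the eigenvalue list of $F$, and let $\mathrm{Kr}(F,b)=\det[b,Fb,\dots,F^{n-1}b]$.

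**Lemma 3.1.** *Let $F\in\mathbb R^{n\times n}$ satisfy $\rho(F)<1$ and $\|F\|\le K$, and let $b\in\mathbb R^n$. Then*

*(a) $\det\sum_{s\ge0}F^sbb^\top(F^s)^\top=\mathrm{Kr}(F,b)^2\,D(\lambda(F))$;*

*(b) $\det\sum_{s\ge0}F^s(F^s)^\top\le C(n,K)\,D(\lambda(F))$.*

**Lemma 3.2.** *The following hold for all symmetric measurable $f\ge0$, with constants independent of $f$.*

*(a) If $\mathcal U$ is bounded, then $\int_{\mathcal U}f(\lambda(F_\theta))\,d\theta\le C_{\mathcal U}\int f\,\mathrm{Van}\,d\lambda$.*

*(b) If $\mathcal U$ is a neighborhood of $\theta_0$, there are an open $\mathcal U'\subset\mathcal U$, a unit vector $b\in\operatorname{range}B$, a neighborhood $\mathcal O$ of $\lambda(F_{\theta_0})$ and $c>0$ such that $|\mathrm{Kr}(F_\theta,b)|\ge c$ on $\mathcal U'$ and*
$$\int_{\mathcal U'}f(\lambda(F_\theta))\,d\theta\ge c\int_{\mathcal O}f\,\mathrm{Van}\,d\lambda .$$

For points in the unit disk, put $u_i=1-|\mu_i|$ and $w_{ij}=|1-\mu_i\bar\mu_j|$. Since $w_{ij}\ge\max(u_i,u_j,|\mu_i-\mu_j|)$,
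$$\mathrm{Van}(\mu)D(\mu)^{d/2}\le\prod_iu_i^{-d/2}\prod_{i<j}w_{ij}^{-(d-1)}. \tag{3}$$

**Lemma 3.3.** *For $0<\delta\le1/2$, the integral of the right side of (3) over lists of length $m$ with all $u_i\ge\delta$ is at most a constant times*
$$\begin{cases}\delta^{-((d-1)m^2-m)/2}& d\ge3,\text{ or }d=2\text{ and }m\ge3,\\ \delta^{-1}\log(1/\delta)& d=m=2,\\ \log^{\lfloor m/2\rfloor}(1/\delta)& d=1.\end{cases}$$

In the rest of this section, $\varepsilon=1/T$.

**Upper bounds.** On $\Theta_T^+$, the list $\mu=e^{-\varepsilon}\lambda(F_\theta)$ satisfies $|\mu_i|\le e^{-\varepsilon/2}\le1-\varepsilon/3$. Since $BB^\top\preceq I$, Lemma 3.1(b) gives $\det H_T\lesssim T^nD(\mu)$. By Lemma 3.2(a),
$$J_T(\Theta_T^+)\lesssim T^{nd/2}\int_{\min u_i\ge\varepsilon/3}\mathrm{Van}(\mu)D(\mu)^{d/2}\,d\mu. \tag{4}$$
Lemma 3.3 with $m=n$ bounds this by $Ce^{\psi(T)}$. This proves the upper bound of Theorem 2.1.

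For Theorem 2.2, take $r$ small and $T$ large. The integral in (4) can then be restricted to lists that cluster in small disjoint disks around the eigenvalues of $F_{\theta_0}$, with the same multiplicities. In (3), factors joining different clusters are bounded, as are factors belonging to interior eigenvalues. The integral therefore factors over the unit-circle clusters, up to a constant. Lemma 3.3 handles the clusters at $\pm1$.

A nonreal cluster $z_j=(1-u_j)e^{i\phi_j}$, $j\le m$, together with its conjugate, contributes at most a constant times
$$\int\prod_ju_j^{-d}\prod_{i<j}\max(\varepsilon,|\phi_i-\phi_j|)^{-2(d-1)}\,du\,d\phi\ \lesssim\ \varepsilon^{-m(d-1)}\,\varepsilon^{-(d-1)m(m-1)}\,\varepsilon^{m-1}.$$
Here we integrated $\phi_j$ against the factor for the pair $(1,j)$, and bounded the other pairs by their maxima. The result is $T^{(d-1)m^2-m+1}$, as required.

**Lower bounds.** For Theorem 2.1, define $\theta_0$ by $z^pI-\sum_kA_kz^{p-k}=(z-1)^pI$. All its eigenvalues equal $1$, and it satisfies the norm constraint strictly. In both theorems, $\Theta$ thus contains all stable parameters near $\theta_0$. Lemmas 3.1(a) and 3.2(b), with $BB^\top\succeq bb^\top$, give
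$$J_T(\Theta)\gtrsim T^{nd/2}\int_{\mathcal O,\ \max|\lambda_i|<1}\mathrm{Van}(\lambda)\,D(e^{-\varepsilon}\lambda)^{d/2}\,d\lambda. \tag{5}$$
Every factor of $D$ is at least $1/2$. We restrict the integral as follows, where $\alpha>0$ is a small constant.

- *A cluster of size $m$ at $1$.* Take $\lambda_j\in[1-2j\varepsilon,\,1-(2j-1)\varepsilon]$. The volume is $\varepsilon^m$, while $\mathrm{Van}\ge\varepsilon^{m(m-1)/2}$ and $D\gtrsim\varepsilon^{-m^2}$. The contribution is $\gtrsim T^{((d-1)m^2-m)/2}$. Reflection handles $-1$.
- *A nonreal cluster of size $m$.* Take $u_j\in[(2j-1)\varepsilon,2j\varepsilon]$, let $\phi_1$ range over a fixed small interval, and require $|\phi_j-\phi_1|\le\varepsilon$. The volume is $\gtrsim\varepsilon^{2m-1}$. Counting conjugates, $\mathrm{Van}\gtrsim\varepsilon^{m(m-1)}$ and $D\gtrsim\varepsilon^{-2m^2}$. The contribution is $\gtrsim T^{(d-1)m^2-m+1}$.
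- *Interior eigenvalues.* Let them range over a fixed set of positive measure on which they are separated. The contribution is $\gtrsim1$.

Multiplying these contributions proves Theorem 2.2 and the first case of Theorem 2.1.

If $d=n=2$, take a conjugate pair with $u\in[\varepsilon,2\varepsilon]$ and $\phi\in[\varepsilon,\alpha]$. Then $\mathrm{Van}\gtrsim\phi$ and $D\gtrsim\varepsilon^{-2}\phi^{-2}$, so (5) is $\gtrsim T^3\log T$.

If $d=1$, take $\lfloor p/2\rfloor$ pairs with $u_j\in[\varepsilon,\alpha]$ and $\phi_j\in[(2j-1)\alpha,2j\alpha]$. For odd $p$, add a real root in $[1-2\alpha,1-\alpha]$. Then $\mathrm{Van}\gtrsim1$ and $D^{1/2}\gtrsim\prod_ju_j^{-1}$, so (5) is $\gtrsim T^{p/2}\log^{\lfloor p/2\rfloor}T$. ∎

## 4 Proof of Theorem 2.4

We first compare Gramians at different time scales. The comparison involves no eigenvector condition number.

**Lemma 4.1.** *Let $F\in\mathbb R^{n\times n}$ satisfy $\rho(F)\le1$, and put $M_\varepsilon=\sum_{s\ge0}e^{-2\varepsilon s}F^sBB^\top(F^s)^\top$. For $0<\varepsilon\le1$:*

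*(a) $M_{\varepsilon/2}\preceq16^nM_\varepsilon$;*

*(b) if $\varepsilon k\ge4n$, the first $k$ terms of $M_\varepsilon$ sum to at least $M_\varepsilon/2$.*

Write $H=H_T(\theta)=TM_{1/T}$. For $\theta\in\Theta$ and $t\le T$,
$$\Gamma_t\preceq e^2H/T,\qquad H\succeq cT\,I. \tag{6}$$
The second bound holds because $[B,F_\theta B,\dots,F_\theta^{p-1}B]$ is bounded and is triangular with unit diagonal. Define
$$S=\sum_{t=1}^T\eta_tx_{t-1}^\top,\qquad W=H^{-1/2}VH^{-1/2},\qquad Z=SH^{-1/2}.$$

**Lemma 4.2.** *For each integer $q\ge1$, there is $C_q$ such that for $T\ge C_q$ and $\theta\in\Theta$,*
$$\mathbb E_\theta\big[\|W\|^q+\|W^{-1}\|^q+\|Z\|_F^q\big]\le C_q.$$

*Proof.* By (6), $\mathbb E\operatorname{tr}W\le e^2n$. Martingale orthogonality gives $\mathbb E\|Z\|_F^2=d\,\mathbb E\operatorname{tr}W$. Both $\operatorname{tr}W$ and $\|Z\|_F^2$ are nonnegative polynomials of degree at most four in the noise. All finite $L^q$ norms of such Gaussian polynomials are equivalent, independently of the number of variables (Janson, 1997). This bounds the positive moments.

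Take $L=8q$ and $k=\lfloor T/(2nL)\rfloor$. Fix $j$ with $2^j\ge16n^2L$. For large $T$, Lemma 4.1 gives
$$\Gamma_k\succeq\tfrac12M_{2^j/T}\succeq\tfrac12\,16^{-nj}M_{1/T},$$
so $k\Gamma_k\succeq cH$. Proposition 2.5 now bounds $\mathbb E(\det W)^{-2q}$. Conclude with $\|W^{-1}\|\le\|W\|^{n-1}/\det W$ and Cauchy–Schwarz. ∎

### 4.1 The lower bound

Let $\theta$ have prior density $\pi$. For any conditional density $\nu$, nonnegativity of relative entropy gives the standard bounds
$$\mathrm{Red}_T\ge I(\theta;y)\ge\mathbb E\log\frac{\nu(\theta\mid y)}{\pi(\theta)}. \tag{7}$$
We may assume $J_T(\Theta)>0$. Take $\pi=\det H_T^{d/2}/J_T(\Theta)$ on $\Theta$. Let $\nu$ be Gaussian with independent rows of covariance $V^{-1}$, centered at the least-squares estimate $\hat\theta=\theta+SV^{-1}$. The right side of (7) equals
$$\log J_T(\Theta)+\tfrac d2\,\mathbb E\log\det W-\tfrac12\mathbb E\|ZW^{-1/2}\|_F^2-\tfrac{nd}2\log2\pi.$$
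By Lemma 4.2, this is at least $\log J_T(\Theta)-C$.

### 4.2 The upper bound

Clearly $\mathrm{Red}_T\le\mathrm{Reg}_T$, and Shtarkov's formula states that $\mathrm{Reg}_T=\log\int\sup_{\theta\in\Theta}p_\theta(y)\,dy$. We cover $\Theta$ by ellipsoids that each contribute $O(1)$ to this integral. Put
$$\|\Delta\|_\theta=\|\Delta H_T(\theta)^{1/2}\|_F,\qquad\mathcal E(\theta,a)=\{\theta+\Delta:\|\Delta\|_\theta\le a\},$$
where $a>0$ is a sufficiently small constant.

**Step 1: The metric is nearly constant on an ellipsoid.** Let $\theta\in\Theta$ and $\theta'=\theta+\Delta\in\mathcal E(\theta,a)$. Set $\varepsilon=1/T$ and $X_\theta(z)=(I-zF_\theta)^{-1}B$. For $|z|\le e^{-\varepsilon/2}$, Cauchy–Schwarz and Lemma 4.1(a) give
$$\|\Delta X_\theta(z)\|_F^2\le\Big(\sum_{s\ge0}e^{-\varepsilon s/2}\Big)\operatorname{tr}(\Delta M_{\varepsilon/4}\Delta^\top)\le3\cdot256^na^2\le\tfrac14.$$
Since $F_{\theta'}=F_\theta+B\Delta$,
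$$\det(I-zF_{\theta'})=\det(I-zF_\theta)\det(I-z\Delta X_\theta),\qquad X_{\theta'}=X_\theta(I-z\Delta X_\theta)^{-1}.$$
The first identity shows that $\rho(F_{\theta'})\le e^{\varepsilon/2}$. With (6), this gives $\theta'\in\Theta_T^+$. By Parseval, $H_T(\theta)/T$ is the average of $X_\theta X_\theta^*$ over $|z|=e^{-\varepsilon}$, and likewise for $\theta'$. The second identity therefore gives
$$\tfrac49H_T(\theta)\preceq H_T(\theta')\preceq4H_T(\theta). \tag{8}$$

**Step 2: Counting ellipsoids.** The volume of $\mathcal E(\theta,a)$ is a constant times $\det H_T(\theta)^{-d/2}$. By (8), $J_T(\mathcal E(\theta,a))\ge c$. Hence any disjoint family $\mathcal E(\theta_j,a)$ with centers in $\Theta$ has at most $CJ_T(\Theta_T^+)$ members.

Take a maximal family. For each $\theta\in\Theta$, the ellipsoid $\mathcal E(\theta,a)$ meets some $\mathcal E(\theta_j,a)$. Applying (8) at a common point gives $H_T(\theta_j)\preceq9H_T(\theta)$. The triangle inequality then gives $\theta\in\mathcal E(\theta_j,4a)$.

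**Step 3: The contribution of one ellipsoid.** Under $p_{\theta_j}$,
$$\frac{p_{\theta_j+\Delta}}{p_{\theta_j}}=\exp\big(\langle\Delta,S\rangle-\tfrac12Q_\Delta\big),\qquad Q_\Delta=\operatorname{tr}(\Delta V\Delta^\top). \tag{9}$$
The supremum of (9) over $\|\Delta\|_{\theta_j}\le4a$ is at most $e^{4a\|Z\|_F}\le\sum_\sigma e^{\langle\Delta_\sigma,S\rangle}$. Here $\sigma$ ranges over the $2^{nd}$ sign matrices and $\Delta_\sigma=4a\sigma H^{-1/2}$.

The variable $Q=Q_{\Delta_\sigma}$ is a nonnegative quadratic form in centered Gaussians. By (6), $\mathbb EQ\le16e^2a^2nd\le1/8$. Diagonalizing gives $\mathbb Ee^{2Q}\le(1-4\mathbb EQ)^{-1/2}\le\sqrt2$. The ratio (9) at $2\Delta_\sigma$ has mean one, so
$$\mathbb Ee^{\langle\Delta_\sigma,S\rangle}\le\big(\mathbb Ee^{2\langle\Delta_\sigma,S\rangle-2Q}\big)^{1/2}\big(\mathbb Ee^{2Q}\big)^{1/2}\le2.$$
Summing over $\sigma$ and $j$ yields $\int\sup_\theta p_\theta\le CJ_T(\Theta_T^+)$.

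### 4.3 Squared loss

The expected regret of $\hat y$ is $\mathbb E\sum_t\|\hat y_t-\theta x_{t-1}\|^2$. This equals $2\,\mathrm{KL}(p_\theta\|q)$ when $q$ has conditionals $\mathcal N(\hat y_t,I)$. Hence $\mathrm{Sq}_T\ge2\,\mathrm{Red}_T$. For the converse we use a quantitative form of the familiar expansion of mutual information at low signal-to-noise ratio.

**Lemma 4.3.** *If $\xi$ is centered and $\eta\sim\mathcal N(0,I)$ is independent of $\xi$, then*
$$\mathbb E\|\xi\|^2\le2I(\xi;\xi+\eta)+6\,\mathbb E\|\xi\|^4.$$

*Proof.* Let $\beta=\mathbb E\|\xi\|^4$ and $K=\mathrm{KL}(\mathrm{law}(\xi+\eta)\|\mathcal N(0,I))$. Since $\frac12\mathbb E\|\xi\|^2=I(\xi;\xi+\eta)+K$, it suffices to show $K\le3\beta$. If $\beta>1/2$, then $K\le\sqrt\beta/2\le\beta$.

Otherwise the event $G=\{\|\xi\|\le1\}$ has probability at least $1/2$. Let $\xi_0,\xi_0'$ be independent copies of $\xi$ conditioned on $G$. Convexity of relative entropy and the bound $\mathrm{KL}\le\chi^2$ give
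$$K\le\mathbb P(G)\big(\mathbb Ee^{\langle\xi_0,\xi_0'\rangle}-1\big)+\tfrac12\mathbb E\|\xi\|^2\mathbf 1_{G^c}\le\mathbb P(G)\big(\|\mathbb E\xi_0\|^2+\mathbb E\|\xi_0\|^4\big)+\tfrac\beta2 .$$
The last step uses $e^s\le1+s+s^2$ for $|s|\le1$. Centering gives $\|\mathbb E\xi\mathbf 1_G\|=\|\mathbb E\xi\mathbf 1_{G^c}\|\le\beta$. Thus $K\le2\beta^2+\beta+\beta/2\le3\beta$. ∎

Fix any prior on $\Theta$ and put $\xi_t=\theta x_{t-1}-\mathbb E[\theta x_{t-1}\mid y_1,\dots,y_{t-1}]$. Apply Lemma 4.3 conditionally on the past and sum using the chain rule. The Bayes risk satisfies
$$\sum_t\mathbb E\|\xi_t\|^2\le2I(\theta;y)+6\sum_t\mathbb E\|\xi_t\|^4\le2\,\mathrm{Red}_T+6\sum_t\mathbb E\|\xi_t\|^4. \tag{10}$$

Conditional expectation contracts $L^4$. So for every forecaster $\tilde y$ we have $\mathbb E\|\xi_{t+1}\|^4\le16\,\mathbb E\|\tilde y_{t+1}-\theta x_t\|^4$. Use least squares at horizon $t$, whose error is $ZW^{-1}H^{-1/2}x_t$. By (6), given $\theta$, the vector $H^{-1/2}x_t$ is centered Gaussian with covariance at most $(e^2/t)I$. Hölder's inequality and Lemma 4.2 give $\mathbb E\|\xi_{t+1}\|^4\le C/t^2$ for $t\ge C$. For smaller $t$, use $\tilde y=0$. Hence (10) is at most $2\,\mathrm{Red}_T+C$, uniformly over priors.

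Finally, restrict to forecasters with $\|\hat y_t\|\le\max_\Theta\|\theta\|\cdot\|x_{t-1}\|$. This convex class contains every posterior mean. On it, the risk is convex in the forecaster and, by dominated convergence, continuous in $\theta$. The average risk is thus affine and continuous on the weakly compact set of priors. Under these conditions the minimax theorem of Fan (1953) exchanges the infimum and the supremum, which gives $\mathrm{Sq}_T\le2\,\mathrm{Red}_T+C$. ∎

## 5 Discussion and future work

We have determined the minimax regret of marginally stable vector autoregressions up to an additive constant, for known Gaussian noise and zero initial state. With two or more channels, a thin layer at the stability boundary makes the regret quadratic in the state dimension per channel. Several questions remain.

- Our optimal forecasters know $T$ and are not shown to be efficient. Can a forecaster running in time polynomial in $n$ and $T$ remove the factor $d/(d-1)$ in Remark 1?
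- We determine the coefficient of $\log T$ for squared loss, but the additive constant may still be exponential in $n$.
- For general partially observed systems with several outputs, we give only a lower bound. Matrix zeros near the unit circle may increase the coefficient.

## A Proofs of Technical Results

### A.1 Proof of Proposition 2.5

Since $k\ge p$, we have $\Gamma_k\succ0$. Put $\zeta_t=\Gamma_k^{-1/2}x_t$ and consider the windows $I_j=\{(2j-1)k,\dots,2jk-1\}$ for $j\le nL$. Given the history up to time $(2j-2)k$, each $\zeta_t$ with $t\in I_j$ is Gaussian with covariance at least $I$. Shifting a centered Gaussian or increasing its variance can only reduce the probability of a symmetric interval. So for every unit vector $v$ determined by that history,
$$\mathbb E\big[|\langle v,\zeta_t\rangle|^{-1/2}\mid\text{history}\big]\le\mathbb E_{g\sim\mathcal N(0,1)}|g|^{-1/2}<2. \tag{11}$$

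Split the windows into $L$ consecutive groups of $n$. For group $l$, let $G_l$ be the average of $\det[\zeta_{t_1},\dots,\zeta_{t_n}]^2$ over the $k^n$ ways to choose one time from each window. By Cauchy–Binet, $\det V/\det(k\Gamma_k)\ge G_l$ for every $l$.

For a fixed choice of times, the absolute determinant is the product of the distances from each column to the span of its predecessors. Each distance is at least $|\langle v,\zeta_{t_i}\rangle|$ for a unit vector $v$ orthogonal to those predecessors. By (11) and convexity of $s\mapsto s^{-1/4}$, the conditional expectation of $G_l^{-1/4}$, given the history up to time $2(l-1)nk$, is at most $2^n$. The expectation in the proposition is therefore at most $\mathbb E\prod_lG_l^{-1/4}\le2^{nL}$. ∎

### A.2 Proof of Lemma 3.1

(a) By continuity, assume $F=Q\operatorname{diag}(\mu)Q^{-1}$, and put $\beta=Q^{-1}b$. The Gramian is $Q[\beta_i\bar\beta_j/(1-\mu_i\bar\mu_j)]_{ij}Q^*$. By Cauchy's determinant formula, its determinant is
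$$|\det Q|^2\prod_i|\beta_i|^2\,\mathrm{Van}(\mu)^2\,D(\mu).$$
The factors preceding $D(\mu)$ multiply to $\mathrm{Kr}(F,b)^2$.

(b) Let $P$ be upper triangular and $P'$ lower triangular, with independent indeterminate entries and diagonals $\mu$ and $\nu$. The map $X\mapsto X-PXP'$ has determinant $\Pi=\prod_{i,j}(1-\mu_i\nu_j)$. Let $X$ solve $X-PXP'=I$ over the field of rational functions. We claim that $\Pi\det X$ is a polynomial.

By Cramer's rule, its reduced denominator divides a power of $\Pi$.

On the other hand, write $P=Q\operatorname{diag}(\mu)Q^{-1}$ and $P'=Q'^{-1}\operatorname{diag}(\nu)Q'$, with $Q,Q'$ unit triangular. The denominators in these matrices and their inverses are products of differences $\mu_i-\mu_j$ and $\nu_i-\nu_j$. We have
$$\det X=\det\left[\frac{(Q^{-1}Q'^{-1})_{ij}}{1-\mu_i\nu_j}\right]_{ij}.$$
Each term of the Leibniz expansion uses each factor $1-\mu_i\nu_j$ at most once. So the reduced denominator of $\Pi\det X$ also divides a product of differences. Such a product is coprime to $\Pi$, which proves the claim.

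Now take $P$ to be a complex Schur form of $F$, and $P'=P^*$. Then $X$ is unitarily similar to $\sum_sF^s(F^s)^\top$, and $\Pi=1/D(\lambda(F))$. The polynomial $\Pi\det X$ is bounded on $\|P\|\le K$. ∎

### A.3 Proof of Lemma 3.2

The map $\Phi(Q,\theta)=QF_\theta Q^{-1}$ has derivative $(X,\Delta)\mapsto XF_\theta-F_\theta X+B\Delta$ at $(I,\theta)$. Suppose $\operatorname{tr}(Y\,\cdot)$ vanishes on the range of this derivative. Then $Y$ commutes with $F_\theta$ and $YB=0$. Hence $YF_\theta^sB=0$ for all $s$, and $Y=0$. So $\Phi$ is a submersion at every $(I,\theta)$.

(a) We use the formula of Lehmann and Sommers (1991) and Edelman (1997). For an $n\times n$ matrix with independent standard real Gaussian entries, the joint density of $k$ real eigenvalues $\lambda_i$ and upper half-plane eigenvalues $z_j$ is
$$C_{n,k}\,\mathrm{Van}(\lambda)\prod_ie^{-\lambda_i^2/2}\prod_je^{-\operatorname{Re}z_j^2}\operatorname{erfc}(\sqrt2\operatorname{Im}z_j)\ \le\ C_{n,k}\,\mathrm{Van}(\lambda).$$
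The Gaussian matrix density is bounded below on bounded sets. Therefore
$$\int_{\|F\|\le K}f(\lambda(F))\,dF\le C_K\int f\,\mathrm{Van}\,d\lambda.$$
Near any $(I,\theta)$, the submersion $\Phi$ is a coordinate projection after a smooth change of variables. On a small product neighborhood $\mathcal Q\times\mathcal V$, it follows that
$$\operatorname{vol}(\mathcal Q)\int_{\mathcal V}f(\lambda(F_\theta))\,d\theta=\int_{\mathcal Q\times\mathcal V}f(\lambda(\Phi))\lesssim\int_{\|F\|\le K}f(\lambda(F))\,dF$$
for some $K$. Cover the closure of $\mathcal U$ by finitely many such sets $\mathcal V$.

(b) In the real Jordan form of $F_{\theta_0}$, link the blocks that share an eigenvalue by small nonzero superdiagonal entries, using multiples of $I_2$ for nonreal eigenvalues. This produces matrices arbitrarily close to $F_{\theta_0}$ with the same characteristic polynomial and with one-dimensional eigenspaces. Since a submersion is open, one of them is similar to $F_{\theta_1}$ for some $\theta_1$ in the interior of $\mathcal U$.

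The pair $(F_{\theta_1},B)$ is controllable, so no left eigenvector annihilates $B$. There are only finitely many left eigendirections. Hence some real unit vector $b\in\operatorname{range}B$ is annihilated by none of them. The Hautus test gives $\mathrm{Kr}(F_{\theta_1},b)\ne0$.

For any $F$,
$$\det(zI-F-bv^\top)=\det(zI-F)-v^\top\operatorname{adj}(zI-F)\,b. \tag{12}$$
The coefficient vectors of $\operatorname{adj}(zI-F)b$ are a unit triangular transformation of $b,Fb,\dots,F^{n-1}b$. So the affine map from $v$ to the coefficients of (12) has determinant $\pm\mathrm{Kr}(F,b)$.

It follows that $\theta\mapsto\det(zI-F_\theta)$ is a submersion at $\theta_1$. The image of Lebesgue measure on a small neighborhood $\mathcal U'$ of $\theta_1$ then dominates a multiple of Lebesgue measure near $\det(zI-F_{\theta_0})$. Finally, the map from roots to coefficients has Jacobian $2^l\,\mathrm{Van}$, where $l$ is the number of conjugate pairs, and is at most $n!$-to-one. ∎

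### A.4 Proof of Lemma 3.3

If $d=1$, each real root contributes $\lesssim\int_0^1u^{-1/2}du$ and each pair contributes $\lesssim\int_\delta^1u^{-1}du$. This gives the third case.

For $d\ge2$, factor out $\delta^{-md/2-(d-1)m(m-1)/2}$. The remaining integrand is
$$\prod_i(\delta/u_i)^{d/2}\prod_{i<j}(\delta/w_{ij})^{d-1},$$
and all its factors are at most one. We must show that its integral is $O(\delta^m)$, with an extra logarithm when $d=m=2$.

Group the roots into real singletons and conjugate pairs. Assign the number $s=|1-z^2|$ to the group of $z=(1-u)e^{i\phi}$. Then $s\ge\max(u,|\sin\phi|)$. For every $\gamma>0$,
$$\int_{\rm real}(\delta/u)^{1+\gamma}\lesssim\delta,\qquad\int_{\rm pair}(\delta/u)^2(\delta/s)^{1+\gamma}\lesssim\delta^2. \tag{13}$$
Within a pair, $w_{ij}=s$. If $d\ge3$, drop the factors joining different groups and apply (13) with $\gamma=1/2$.

Suppose $d=2$ and there are at least two groups. Let $z$ belong to the group with the largest $s$, and let $z'$ belong to another group. We have $s\le2u+2|\operatorname{Im}z|$ and $\max(|z-z'|,|\bar z-z'|)\ge|\operatorname{Im}z|$. Hence some $w_{ij}$ joining these two groups is at least $s_{\max}/4$. The product of all factors joining different groups is then at most
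$$4\delta/s_{\max}\le4\prod_{\rm groups}(\delta/s)^{1/m}.$$
Apply (13) with $\gamma=1/m$.

The only remaining case is a single pair with $d=m=2$. There the second integral in (13), with $\gamma=0$, is $O(\delta^2\log(1/\delta))$. ∎

### A.5 Proof of Lemma 4.1

(a) Fix $v\in\mathbb R^n$ and a column $b$ of $B$. Let $g(z)=v^\top(I-ze^{-\varepsilon}F)^{-1}b$ and $\varrho=e^{\varepsilon/2}$. By Parseval, it suffices to show $\|g(\varrho\,\cdot)\|_2^2\le16^n\|g\|_2^2$, with norms taken on the unit circle.

The function $g$ is a polynomial of degree less than $n$ divided by $\prod_j(1-\mu_jz)$, where $|\mu_j|\le\varrho^{-2}$. This space has the classical Takenaka–Malmquist orthonormal basis
$$\varphi_k(z)=\frac{\sqrt{1-|\mu_k|^2}}{1-\mu_kz}\prod_{j<k}\frac{z-\bar\mu_j}{1-\mu_jz},\qquad k\le n.$$
On $|z|=\varrho$, the first factor has mean square $(1-|\mu_k|^2)/(1-\varrho^2|\mu_k|^2)\le2$. Each remaining factor has modulus at most
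$$\frac{\varrho-|\mu_j|}{1-\varrho|\mu_j|}\le\frac{\varrho-\varrho^{-2}}{1-\varrho^{-1}}=\varrho+1+\varrho^{-1}\le4.$$
Thus $\sum_k\|\varphi_k(\varrho\,\cdot)\|_2^2\le\sum_k2\cdot16^{k-1}\le16^n$. Expand $g$ in this basis and apply Cauchy–Schwarz.

(b) The terms with $s\ge k$ sum to at most $e^{-\varepsilon k}M_{\varepsilon/2}\preceq e^{-4n}16^nM_\varepsilon\preceq M_\varepsilon/2$. ∎

## B Proofs of Remark 1 and Theorem 2.3

### B.1 The Gaussian mixture

Gaussian integration gives
$$\log\frac{p_\theta}{q_{\rm ridge}}=\tfrac d2\log\det(I+V)+\tfrac12\min_\Delta\big\{\operatorname{tr}(\Delta V\Delta^\top)-2\langle\Delta,S\rangle+\|\theta+\Delta\|_F^2\big\}. \tag{14}$$
The minimum lies between $-\|SV^{-1/2}\|_F^2$ and $\|\theta\|_F^2$. Lemma 4.2 and (6) now give (2). Lemma 3.1(b) gives $\det H_T\lesssim T^{n+n^2}$, and the cluster of size $n$ at $1$ from Section 3 attains this order. This proves Remark 1.

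From now on, assume the setting of Theorem 2.3. All constants are universal. A Schur form of $A$ is a diagonal contraction plus a strictly triangular matrix of norm at most $3$. Hence $\|A^s\|\le\sum_{j<d}\binom sj3^j\le(4T)^{d-1}$ for $s\le T$, and
$$\mathbb E\log\det(I+V)\le\log\det(I+\mathbb EV)\le2d^2\log(4T). \tag{15}$$
Together with (14) and $\|A\|_F^2\le4d$, this proves the upper bound.

### B.2 An explicit hard family

Set $k=\lfloor T/(2d)\rfloor$, $\varepsilon=4d/k$ and $\tau=1/(100d^4)$. Then $1/T\le\varepsilon\le16d^2/T\le1/(50d^2)$. Let $N$ be the nilpotent shift with $Ne_i=e_{i+1}$. Consider
$$A=I+\tfrac12E,\qquad E=N+U+e_1v^\top,$$
where $U$ has zero first row and its other entries lie in $[-\tau,\tau]$.

On $|z|=1$ we have $\|(zI-N)^{-1}\|\le d$, and $\|U\|\le d\tau$. It follows that both
$$|\det(zI-N-U)-z^d|\qquad\text{and}\qquad\|(zI-N-U)^{-1}-(zI-N)^{-1}\|$$
are at most $2d^3\tau$. Consequently $\operatorname{adj}(zI-N-U)e_1$ is within $0.1$ of $(z^{d-1},\dots,1)^\top$. By (12) and Parseval, the non-leading coefficients of $\det(zI-E)$ form the vector
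$$a=a_0-\Lambda v,\qquad\|a_0\|\le0.1,\quad\|\Lambda-I\|\le0.1,$$
where $a_0$ and $\Lambda$ depend only on $U$. Moreover, $|\mathrm{Kr}(E,e_1)|=|\det\Lambda|\ge0.9^d$.

Let $\Omega$ consist of those $A$ with one eigenvalue in each interval $[1-2j\varepsilon,\,1-(2j-1)\varepsilon]$, $j\le d$. Any such spectrum corresponds to $\|a\|\le(1+4d\varepsilon)^d-1\le0.1$. For each $U$ it is therefore attained by a unique $v$, and $\|v\|\le1/2$. So $\Omega\subset\Theta$. The admissible vectors $a$ have volume at least $\varepsilon^{d(d+1)/2}$, which gives
$$\log\operatorname{vol}\Omega\ge-\tfrac{d(d+1)}2\log T-Cd^2\log d. \tag{16}$$

For $A\in\Omega$, Lemma 4.1(b) applied to $e^\varepsilon A$ gives $\Gamma_k\succeq\Gamma_\infty/2$. Also $\mathrm{Kr}(A,e_1)=2^{-d(d-1)/2}\mathrm{Kr}(E,e_1)$ and $D(\lambda(A))\ge(4d\varepsilon)^{-d^2}$. Combine Lemma 3.1(a), Proposition 2.5 with $L=1$, and Jensen's inequality to obtain
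$$\mathbb E\log\det V\ge\log\det(k\Gamma_k)-4d\log2\ge(d+d^2)\log T-Cd^2\log d. \tag{17}$$

### B.3 The information bound

We use the method of mixtures (see Abbasi-Yadkori et al., 2011). Integrating (9) over a standard Gaussian $\Delta$ shows that
$$\det(I+V)^{-d/2}\exp\big(\tfrac12\|S(I+V)^{-1/2}\|_F^2\big)$$
has mean one. By Jensen's inequality and (15), $\mathbb E\|S(I+V)^{-1/2}\|_F^2\le2d^3\log(4T)$. The ridge estimate $\hat A$ satisfies $\hat A-A=(S-A)(I+V)^{-1}$, so
$$\mathbb E\|(\hat A-A)(I+V)^{1/2}\|_F^2\le d^2\sigma^2,\qquad\sigma^2=8d\log(4T).$$

In (7), take $\pi$ uniform on $\Omega$. Let $\nu$ be Gaussian, centered at $\hat A$, with independent rows of covariance $\sigma^2(I+V)^{-1}$. Then
$$\mathrm{Red}_T\ge\log\operatorname{vol}\Omega+\tfrac d2\,\mathbb E\log\det V-\tfrac{d^2}2\log(2\pi e\sigma^2).$$
By (16) and (17), the coefficient of $\log T$ is $\frac d2(d+d^2)-\frac{d(d+1)}2=\frac{d^3-d}2$. The remaining terms total at least $-Cd^3\log d-Cd^2\log\log T$. The inequalities $\mathrm{Reg}_T\ge\mathrm{Red}_T$ and $\mathrm{Sq}_T\ge2\,\mathrm{Red}_T$ hold for every $T$, which completes the proof. ∎
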